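\documentclass[12pt,letterpaper]{amsart}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.25in]{geometry}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{Lemma}[theorem]{Lemma}
\newtheorem{Corollary}[theorem]{Corollary}

\newcommand{\F}{\mathcal F}
\newcommand{\K}{\mathcal K}
\newcommand{\Lap}{\Delta_\omega}
\newcommand{\dW}{d_{W_2}}
\newcommand{\eps}{\varepsilon}
\newcommand{\id}{\mathrm{id}}

\title[The invisible hand as a gradient flow]{The invisible hand as a gradient flow:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The main theorem of Fabbri, Fiaschi and Ricci (2025) says that the myopic reallocation of firms across sectors is the Wasserstein gradient flow of log aggregate consumption, and the limit of the associated Jordan--Kinderlehrer--Otto scheme. We give a short proof under their hypotheses: sectors lie on a circle, and productivity and the initial density are positive and $C^2$. One inequality in a weighted $H^{-1}$ norm yields both (i) uniqueness of the flow among curves of densities; and (ii) convergence of the scheme, with an error $O(\sqrt\tau)$ in the time step $\tau$ on bounded time intervals. The proof covers elasticities of substitution below and above one together, and does not use the theory of fast or ultrafast diffusion.
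\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Can firms that look only at current profits lead an economy to an efficient allocation? \citet{sonnenschein} and \citet{artzner} studied this question in models where markets clear at every instant while firms drift towards more profitable products. \citet{FFR}, henceforth FFR, give a variational answer for an economy with CES preferences and a circle of sectors. Their main result, Theorem~3.1, states that the distribution of firms is the unique Wasserstein gradient flow of log aggregate consumption. It also states that this path is the limit of a sequence of one-period aggregate optimization problems, the scheme of \citet{JKO}, henceforth JKO.

FFR derive the theorem from results on an auxiliary diffusion equation. When the elasticity of substitution $\sigma$ is below one they rely on \citet{IPS}, and when it is above one they refer to the theory of fast diffusion. Most of the work is therefore done elsewhere. In \citet{IPS}, bounds on the scheme come from a regularization of the energy, a $\Gamma$-convergence argument and regularity theory for the Monge--Amp\`ere equation. The passage to the limit rests on $H^1$ and $BV$ estimates, obtained by flow interchange and the five-gradients inequality. Uniqueness comes from a separate $L^1$ contraction argument. These tools serve for rough data in any dimension, which is much more than the economic model requires.

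Our contribution is a direct proof, under the hypotheses of FFR, that uses none of these tools. We first construct the classical solution, and then measure the distance of every other candidate from it in a weighted $H^{-1}$ norm. In this norm the equation satisfies an elementary one-sided Lipschitz inequality, so Gronwall's lemma gives uniqueness. The same inequality gives convergence of the scheme once the first-order condition of each step is tested with the $H^{-1}$ potential of the current error. No derivative of the discrete densities is estimated and no subsequence of the scheme is extracted. As a by-product we obtain a rate of convergence on bounded time intervals.

Apart from elementary analysis and the classical maximum principle, we quote three general tools: basic properties of the Wasserstein distance, lower semicontinuity of convex integrals, and local existence and continuation for nondegenerate quasilinear parabolic equations. They are stated in Appendix~\ref{app:tools}. Related work and the origin of each ingredient are discussed in Sections~\ref{sec:idea} and~\ref{sec:longrun}.

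Section~\ref{sec:model} recalls the model and states its well-posedness. Section~\ref{sec:macro} states the main theorem and the accompanying results on stability and efficiency. Section~\ref{sec:conclusions} concludes. Appendix~\ref{app:proofs} contains all the proofs, none of which uses a result of FFR.

\section{The model}\label{sec:model}

We recall the short-run equilibrium (Section~\ref{sec:shortrun}) and the law of motion of firms (Section~\ref{sec:dynamics}), and write both in the variables used in the proof.

\subsection{Profits and consumption in the short run}\label{sec:shortrun}

Sectors are the points $i$ of a circle $S$ of length $n$. Consumers have CES preferences with elasticity $\sigma$. A firm in sector $i$ that hires $l$ units of mobile labour produces $A(i)l^\beta$. The initial density of firms is $\mu_0$, and $\chi$ scales the cost of changing sector. As in FFR, we assume throughout that
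\begin{equation}\label{eq:hyp}\tag{H}
\begin{gathered}
\sigma>0,\quad \sigma\neq1,\quad 0<\beta<1,\quad \chi>0,\\
A,\mu_0\in C^2(S)\text{ are strictly positive},\quad \int_S\mu_0\,di=1.
\end{gathered}
\end{equation}
A \emph{density} always means a probability density on $S$, and we identify it with its measure. A prime denotes $\partial_i$.

Let $\rho=\sigma(1-\beta)+\beta$. When firms have density $\nu$, aggregate consumption and profits per firm are
\begin{equation}\label{eq:Xpi}
X(\nu)=\Bigl(\int_S\bigl[A\nu^{1-\beta}\bigr]^{\frac{\sigma-1}{\rho}}di\Bigr)^{\frac{\rho}{\sigma-1}},
\qquad
\pi_\nu=\frac{(1-\beta)A^{\frac{\sigma-1}{\rho}}\nu^{-\frac1\rho}}
{\int_S[A\nu^{1-\beta}]^{\frac{\sigma-1}{\rho}}di}.
\end{equation}
Sectoral revenue and employment both equal $Y_\nu=\nu\pi_\nu/(1-\beta)$. We take these formulas as the definition of the model, and set $\F=\log X$.

Put
\[
\omega=\frac{A^{\sigma-1}}{\int_SA^{\sigma-1}di},\qquad
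X^{EQ}=\Bigl(\int_SA^{\sigma-1}di\Bigr)^{\frac1{\sigma-1}},\qquad
m=1-\frac1\rho=\frac{(1-\beta)(\sigma-1)}{\rho}.
\]
The density $\omega$ is called $\mu^{EQ}$ in FFR. Note that $m<1$, that $m$ has the sign of $\sigma-1$, and that $(1-\beta)(1-m)/m=1/(\sigma-1)$. For $\nu=g\omega$, Equation~\eqref{eq:Xpi} becomes
\begin{equation}\label{eq:F}
\F(\nu)=\log X^{EQ}+\frac{1-\beta}{m}\log H(\nu),\qquad
\pi_\nu=\frac{(1-\beta)g^{m-1}}{H(\nu)},
\end{equation}
where $H(\nu)=\int g^m\,d\omega$. By Jensen's inequality, $H\leq1$ if $m>0$ and $H\geq1$ if $m<0$. Hence $-\infty\leq\F\leq\log X^{EQ}$.

\subsection{The law of motion of firms}\label{sec:dynamics}

A firm moving at velocity $v$ gains $\pi_\mu'v$ and pays $\chi v^2/2$, so it chooses $v=\pi_\mu'/\chi$. The density of firms therefore solves
\begin{equation}\label{eq:pde}
\partial_t\mu=-\frac1\chi(\mu\pi_\mu')',\qquad \mu(0)=\mu_0 .
\end{equation}
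Define the weighted Laplacian and, when $\F(\nu)$ is finite, the \emph{relative revenue}:
\[
\Lap\psi=\frac{(\omega\psi')'}{\omega},\qquad
R_\nu=\frac{Y_\nu}{(\sigma-1)\omega}=\frac{g^m}{(\sigma-1)H(\nu)} .
\]
If $g$ is positive and $C^1$, then \eqref{eq:F} gives $\nu\pi_\nu'=-\omega R_\nu'$. With $\mu=h\omega$, Equation~\eqref{eq:pde} thus reads
\begin{equation}\label{eq:pde2}
\chi\,\partial_th=\Lap R_\mu .
\end{equation}
The use of the ratio $h$ as the unknown is due to \citet{CGI}.

\begin{theorem}[The classical solution]\label{th:existence}
Assume \eqref{eq:hyp}. Equation~\eqref{eq:pde} has a unique strictly positive solution $\mu\in C([0,\infty);C^2(S))$. It belongs to $C^1([0,\infty);C(S))$ and satisfies
\[
a\omega\leq\mu(t)\leq b\omega\quad\text{for all }t\geq0,
\qquad\text{where } a=\min_S\frac{\mu_0}{\omega},\quad b=\max_S\frac{\mu_0}{\omega}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:classical} for existence and Appendix~\ref{app:main} for uniqueness.
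\end{proof}

This is Theorem~2.2 of FFR. We prove it again because the main theorem depends on it.

\section{Aggregate properties of reallocation}\label{sec:macro}

This section states the main theorem, explains its proof, and describes the long-run behaviour of the economy.

\subsection{Reallocation as a gradient flow}

\subsubsection{Distance and gradient}

For probability measures $\eta,\nu$ on $S$, let
\[
\dW^2(\eta,\nu)=\min_\gamma\int_{S\times S}|i-j|^2\,d\gamma(i,j),
\]
where $|i-j|$ is arc length and $\gamma$ ranges over the \emph{plans} with marginals $\eta$ and $\nu$. The resulting metric space is $\mathcal W_2(S)$. If $\nu=g\omega+\nu^s$ has a singular part $\nu^s$, we define $H(\nu)$ and $\F(\nu)$ from $g$ as before.\footnote{This is the extension used by \citet{IPS}. The maximizers below are densities, so setting $\F=-\infty$ outside the densities gives the same scheme.}

Let $\nu$ be a density with $\F(\nu)$ finite. A field $w\in L^1(\nu)$ is a \emph{gradient} of $\F$ at $\nu$ if
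\begin{equation}\label{eq:gradient}
\frac{d}{d\eps}\Big|_{\eps=0}\F\bigl((\id+\eps\psi')_\#\nu\bigr)=\int w\psi'\,d\nu
\qquad\text{for all }\psi\in C^2(S),
\end{equation}
where $\#$ denotes push-forward. A \emph{gradient flow} of $\F/\chi$ is a curve of densities $(\nu(t))_{t\geq0}$, continuous in $\mathcal W_2(S)$, that solves $\partial_t\nu+(\nu v)'=0$ in distributions, where $\nu v\in L^1((0,T)\times S)$ for every $T$ and $\chi v(t)$ is a gradient of $\F$ at $\nu(t)$ for almost every $t$. No smoothness and no pointwise bounds are required of $\nu$.\footnote{For curves of densities this asks less than the usual definition through the Fr\'echet superdifferential \citep[Chapter~11]{AGS}. Indeed $\id+\eps\psi'$ is an optimal map for small $\eps$ of either sign, and the derivative in \eqref{eq:gradient} exists by Lemma~\ref{lem:variations}.}

\subsubsection{The main theorem}

\begin{theorem}[Gradient flow and convergence of the JKO scheme]\label{th:main}
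Assume \eqref{eq:hyp}, and let $\mu$ be the solution of \eqref{eq:pde}.
\begin{enumerate}
\item[(i)] $\mu$ is the unique gradient flow of $\frac1\chi\F=\frac1\chi\log X$ starting from $\mu_0$.
\item[(ii)] For every $\tau>0$, each step of the scheme
\begin{equation}\label{eq:jko}
\nu_0=\mu_0,\qquad
\nu_k=\operatorname*{arg\,max}_{\nu\in\mathcal W_2(S)}
\Bigl\{\F(\nu)-\frac{\chi}{2\tau}\dW^2(\nu_{k-1},\nu)\Bigr\}
\end{equation}
has a unique maximizer, and $a\omega\leq\nu_k\leq b\omega$.
\item[(iii)] The scheme converges to $\mu$ as $\tau\to0$. More precisely, there is $\tau_0>0$ and, for every $T>0$, a constant $C_T$ such that
\[
\sup_{0\leq t\leq T}\dW\bigl(\nu_{\lfloor t/\tau\rfloor},\mu(t)\bigr)\leq C_T\sqrt\tau
\qquad\text{for }0<\tau\leq\tau_0 .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

This is Theorem~3.1 of FFR, with the bounds in (ii) and the rate in (iii) added.

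\subsubsection{The growth of consumption}

\begin{Corollary}[Monotonicity of aggregate consumption]\label{cor:monotone}
Under \eqref{eq:hyp}, the solution of \eqref{eq:pde} satisfies
\[
\frac{d}{dt}\log X(\mu(t))=\frac1\chi\int(\pi_{\mu(t)}')^2\,d\mu(t)\geq0 .
\]
\end{Corollary}
\begin{proof}
See Appendix~\ref{app:longrun}.
\end{proof}

\subsubsection{From uniqueness to convergence of the scheme}\label{sec:idea}

The \emph{potential} of the difference of two densities $\nu=g\omega$ and $\mu=h\omega$ is the solution $\psi\in W^{2,1}(S)$ of $-\Lap\psi=g-h$, which is unique up to a constant. Explicitly, $\omega\psi'$ is the primitive $e$ of $\mu-\nu$ with $\int e/\omega\,di=0$. The weighted $H^{-1}$ norm is given by
\[
\|\nu-\mu\|_*^2=\int(\psi')^2\,d\omega .
\]
The proof rests on the inequality
\begin{equation}\label{eq:key}
\int(R_\nu-R_\mu)\,\Lap\psi\,d\omega\leq\Lambda\|\nu-\mu\|_*^2 ,
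\end{equation}
valid when $\mu$ lies on the classical solution and $R_\nu$ is bounded (Lemma~\ref{lem:key}). If both densities follow \eqref{eq:pde2}, the left-hand side is $\frac\chi2\frac{d}{dt}\|\nu-\mu\|_*^2$, and uniqueness follows.

A step of the scheme, tested with a function $\psi$, is an implicit Euler step for \eqref{eq:pde2} up to an error of at most $\frac12\|\psi''\|_\infty\dW^2(\nu_{k-1},\nu_k)$ (Lemma~\ref{lem:step}). On a circle, the potential of a bounded difference has a bounded second derivative. We may therefore take for $\psi$ the potential of $\nu_k-\mu(k\tau)$ and repeat the uniqueness argument. The errors add up to $O(\tau)$, because total reallocation costs cannot exceed the total gain in $\F$.

The separate ingredients are known. Monotonicity of nonlinear diffusion in $H^{-1}$ goes back to \citet{brezis}, and \citet{DDP} use it to obtain rates in the incompressible limit. Inequality~\eqref{eq:key} adapts it to the nonlocal factor $1/H$. The approximate Euler equation and the summation of costs are from \citet{JKO}, where the test function is fixed and the limit is taken by compactness. We obtain the bounds in Theorem~\ref{th:main}(ii) by cancelling part of an optimal plan. This argument goes back to Otto, and we adapt the version in \citet[Proposition~2.2]{agueh} to a weight and a singular part. What we add is the use of the potential of the error as the test function in the scheme, together with \eqref{eq:key}. Since we work with $\F$ itself, no change of time between the flows of $H$ and $\log H$, or between their schemes, is needed.

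Among related approaches, \citet{JKT} prove convergence of the scheme for inhomogeneous superlinear energies through a discrete $L^1$ contraction and compactness, and \citet{LS} give general comparison principles for a single step. \citet{iacobelli} studies Wasserstein stability of smooth solutions of the weighted ultrafast equation on the circle through the Hessian of the energy.

\subsection{Stability and efficiency in the long run}\label{sec:longrun}

A long-run competitive equilibrium is a positive density at which no firm wishes to move, that is, at which profits are constant across sectors. The next two statements contain Theorems~3.3 and~3.4 of FFR.

\begin{theorem}[Global stability]\label{th:stability}
Assume \eqref{eq:hyp}. Then $\omega$ is the unique long-run competitive equilibrium, with $\pi_\omega=1-\beta$, $Y_\omega=\omega$ and $X(\omega)=X^{EQ}$. There are $C,c>0$, depending on the data in \eqref{eq:hyp}, such that $\|\mu(t)-\omega\|_\infty\leq Ce^{-ct}$ for all $t\geq0$.
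\end{theorem}
\begin{proof}
See Appendix~\ref{app:longrun}.
\end{proof}

\begin{theorem}[Long-run efficiency]\label{th:efficiency}
Assume \eqref{eq:hyp}. Then $\omega$ is the unique maximizer of $X$ among densities.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:longrun}.
\end{proof}

Short proofs of these two results are already available, and we include them for completeness. \citet{iacobelli} and FFR (Lemma~C.2) obtain exponential convergence in $L^2$ from the maximum principle and Poincar\'e's inequality, and FFR obtain efficiency from Jensen's inequality. We apply the decay argument to the Dirichlet integral of $h^m$, so that one estimate gives both global existence and uniform convergence.

\section{Conclusions}\label{sec:conclusions}

For positive $C^2$ data on a circle, uniqueness of the gradient flow and convergence of the JKO scheme follow from the same Gronwall argument, applied in continuous and in discrete time. The argument uses the regularity of the data to construct a classical solution. It uses the dimension to continue that solution and to bound $\psi''$ by $\Lap\psi$. It therefore does not replace the theory of \citet{IPS} for rough data or for a multidimensional space of goods. We have not examined whether the rate $\sqrt\tau$ is optimal.

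\begin{thebibliography}{99}

\bibitem[Agueh(2005)]{agueh}
Agueh, M. (2005). Existence of solutions to degenerate parabolic equations via the Monge--Kantorovich theory. \emph{Advances in Differential Equations}, 10:309--360. arXiv:math/0309410.

\bibitem[Amann(1993)]{amann}
Amann, H. (1993). Nonhomogeneous linear and quasilinear elliptic and parabolic boundary value problems. In \emph{Function Spaces, Differential Operators and Nonlinear Analysis}, pages 9--126. Teubner.

\bibitem[Ambrosio et~al.(2005)]{AGS}
Ambrosio, L., Gigli, N., and Savar\'e, G. (2005). \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Birkh\"auser.

\bibitem[Artzner et~al.(1986)]{artzner}
Artzner, P., Simon, C.~P., and Sonnenschein, H. (1986). Convergence of myopic firms to long-run equilibrium via the method of characteristics. In \emph{Models of Economic Dynamics}. Springer.

\bibitem[Benamou and Brenier(2000)]{BB}
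Benamou, J.-D. and Brenier, Y. (2000). A computational fluid mechanics solution to the Monge--Kantorovich mass transfer problem. \emph{Numerische Mathematik}, 84:375--393.

\bibitem[Brezis(1971)]{brezis}
Brezis, H. (1971). Monotonicity methods in Hilbert spaces and some applications to nonlinear partial differential equations. In \emph{Contributions to Nonlinear Functional Analysis}, pages 101--156. Academic Press.

\bibitem[Caglioti et~al.(2015)]{CGI}
Caglioti, E., Golse, F., and Iacobelli, M. (2015). A gradient flow approach to quantization of measures. \emph{Mathematical Models and Methods in Applied Sciences}, 25:1845--1885.

\bibitem[David et~al.(2021)]{DDP}
David, N., D\k{e}biec, T., and Perthame, B. (2021). Convergence rate for the incompressible limit of nonlinear diffusion-advection equations. arXiv:2108.00787.

\bibitem[Fabbri et~al.(2025)]{FFR}
Fabbri, G., Fiaschi, D., and Ricci, C. (2025). The invisible hand as an emergent property. arXiv:2508.14498.

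\bibitem[Iacobelli(2016)]{iacobelli}
Iacobelli, M. (2016). Asymptotic analysis for a very fast diffusion equation arising from the 1D quantization problem. arXiv:1602.08125.

\bibitem[Iacobelli et~al.(2019)]{IPS}
Iacobelli, M., Patacchini, F.~S., and Santambrogio, F. (2019). Weighted ultrafast diffusion equations: from well-posedness to long-time behaviour. \emph{Archive for Rational Mechanics and Analysis}, 232:1165--1206.

\bibitem[Jacobs et~al.(2020)]{JKT}
Jacobs, M., Kim, I., and Tong, J. (2020). The $L^1$-contraction principle in optimal transport. arXiv:2006.09557.

\bibitem[Jordan et~al.(1998)]{JKO}
Jordan, R., Kinderlehrer, D., and Otto, F. (1998). The variational formulation of the Fokker--Planck equation. \emph{SIAM Journal on Mathematical Analysis}, 29:1--17.

\bibitem[L\'eger and Sylvestre(2025)]{LS}
L\'eger, F. and Sylvestre, M. (2025). A synthetic approach to comparison principles for variational problems, with applications to optimal transport. arXiv:2506.18884.

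\bibitem[Lunardi(1995)]{lunardi}
Lunardi, A. (1995). \emph{Analytic Semigroups and Optimal Regularity in Parabolic Problems}. Birkh\"auser.

\bibitem[Matioc and Walker(2020)]{MW}
Matioc, B.-V. and Walker, C. (2020). On the principle of linearized stability in interpolation spaces for quasilinear evolution equations. \emph{Monatshefte f\"ur Mathematik}, 191:615--634. arXiv:1804.10523.

\bibitem[Peyre(2018)]{peyre}
Peyre, R. (2018). Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. \emph{ESAIM: Control, Optimisation and Calculus of Variations}, 24:1489--1501.

\bibitem[Santambrogio(2015)]{santambrogio}
Santambrogio, F. (2015). \emph{Optimal Transport for Applied Mathematicians}. Birkh\"auser.

\bibitem[Sonnenschein(1982)]{sonnenschein}
Sonnenschein, H. (1982). Price dynamics based on the adjustment of firms. \emph{American Economic Review}, 72:1088--1096.

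\end{thebibliography}

\appendix

\section{Proofs}\label{app:proofs}

Replacing $t$ and $\tau$ by $t/\chi$ and $\tau/\chi$, we assume $\chi=1$. Positive constants $C,c$ depend only on the data in \eqref{eq:hyp} and may change from line to line; $C_T$ may also depend on $T$. We write $\K$ for the set of densities $\nu$ with $a\omega\leq\nu\leq b\omega$.

\subsection{Standard tools and first variations}\label{app:tools}

We quote the following facts.

\smallskip\noindent\textbf{(T1)} Optimal plans exist, $\dW$ metrizes weak convergence, and $\mathcal W_2(S)$ is compact. If a continuous curve $(\eta_s)_{0\leq s\leq1}$ solves $\partial_s\eta+(\eta v)'=0$, then $\dW^2(\eta_0,\eta_1)\leq\int_0^1\!\int v^2\,d\eta_s\,ds$ (\citealp{BB}; \citealp[Chapters~1 and~5]{santambrogio}).

\smallskip\noindent\textbf{(T2)} Let $f\colon[0,\infty)\to\mathbb R\cup\{+\infty\}$ be convex and lower semicontinuous, with $f(z)/z\to0$ as $z\to\infty$. Then $g\omega+\nu^s\mapsto\int f(g)\,d\omega$ is weakly lower semicontinuous \citep[Proposition~7.7]{santambrogio}.

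\smallskip\noindent\textbf{(T3)} Let $\kappa$ be a locally Lipschitz map from the set of strictly positive functions in $C(S)$ into itself, and let $u_0\in C^2(S)$ be strictly positive. Then $\partial_tu=\kappa(u)\Lap u$, $u(0)=u_0$, has a maximal strictly positive solution in $C([0,t^+);C^2(S))\cap C^1([0,t^+);C(S))$. If $u$ stays bounded in $C^{1/2}(S)$ and bounded away from zero, then $t^+=\infty$.\footnote{This is a special case of the local theory of \citet{amann}, as stated and proved in \citet[Theorem~1.1(i) and (iv)]{MW}. Take $E_0=C(S)$, $E_1=C^2(S)$ and the continuous interpolation spaces of orders $1/16$ and $1/8$. These are the little H\"older spaces of exponents $1/8$ and $1/4$, and $C^{1/2}(S)$ embeds compactly in both. The remaining hypothesis is that $\kappa(u)\Lap$, with domain $C^2(S)$, generates a strongly continuous analytic semigroup on $C(S)$. This holds for any second-order operator on $S$ with continuous coefficients and positive leading coefficient \citep[Section~3.1]{lunardi}.}

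\smallskip
We also use two elementary observations. If $\psi$ is the potential of $\nu-\mu$, integration by parts gives
\begin{equation}\label{eq:duality}
\int f\,d(\nu-\mu)=\int f'\psi'\,d\omega\qquad\text{for }f\in C^1(S).
\end{equation}
For any $\psi\in W^{2,1}(S)$, the derivative $\psi'$ vanishes somewhere and $\psi''=\Lap\psi-\omega'\psi'/\omega$. Hence
\begin{equation}\label{eq:circle}
\|\omega\psi'\|_\infty\leq\int|\Lap\psi|\,d\omega,\qquad
\|\psi''\|_\infty\leq C\|\Lap\psi\|_\infty .
\end{equation}

\begin{Lemma}[Variations of log consumption]\label{lem:variations}
\leavevmode
\begin{enumerate}
\item[(i)] If $\nu\in\K$ and $\tilde\nu\neq\nu$ is a density, then $\F(\tilde\nu)<\F(\nu)+\int\pi_\nu\,d(\tilde\nu-\nu)$. In particular, $\F$ is strictly concave on $\K$.
\item[(ii)] If $\nu$ is a density with $\F(\nu)$ finite and $\psi\in C^2(S)$, the left-hand side of \eqref{eq:gradient} equals $\int R_\nu\Lap\psi\,d\omega$.
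\end{enumerate}
\end{Lemma}

\begin{proof}
(i) The ratio $z=\tilde\nu/\nu$ is not constant and $Y_\nu$ is a density. By Jensen's inequality,
\[
\frac{\F(\tilde\nu)-\F(\nu)}{1-\beta}=\frac1m\log\int z^m\,dY_\nu<\log\int z\,dY_\nu
\leq\int(z-1)\,dY_\nu=\frac{\int\pi_\nu\,d(\tilde\nu-\nu)}{1-\beta}.
\]

(ii) For small $|\eps|$ the map $T=\id+\eps\psi'$ is a diffeomorphism, and
$J=(\omega\circ T)T'/\omega=1+\eps\Lap\psi+O(\eps^2)$ uniformly. If $\nu=g\omega$, a change of variables gives $H(T_\#\nu)=\int g^mJ^{1-m}\,d\omega$. Now differentiate \eqref{eq:F} and use $(1-\beta)(1-m)/m=1/(\sigma-1)$.
\end{proof}

\subsection{The classical solution}\label{app:classical}

\begin{proof}[Proof of Theorem~\ref{th:existence}: existence and bounds]
In terms of $u=h^m$, Equation~\eqref{eq:pde2} is
\[
\partial_tu=\kappa(u)\Lap u,\qquad
\kappa(u)=\frac{1-\beta}{\rho}\,\frac{u^{1-1/m}}{\int u\,d\omega}>0 .
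\]
Let $u$ be the solution given by (T3) with $u_0=(\mu_0/\omega)^m$. By the maximum principle, $\min u_0\leq u\leq\max u_0$. Hence $a\leq h\leq b$ and $\kappa(u)\geq c$. Using \eqref{eq:circle},\footnote{The derivative exists because $\int(u(t)')^2d\omega-\int(u(s)')^2d\omega=-\int(u(t)-u(s))\Lap(u(t)+u(s))\,d\omega$.}
\[
\frac{d}{dt}\int(u')^2\,d\omega=-2\int\kappa(u)(\Lap u)^2\,d\omega\leq-c\int(u')^2\,d\omega ,
\]
so that
\begin{equation}\label{eq:decay}
\int(u(t)')^2\,d\omega\leq Ce^{-ct}.
\end{equation}
Thus $u$ stays bounded in $C^{1/2}(S)$, and $t^+=\infty$. The function $\mu=u^{1/m}\omega$ solves \eqref{eq:pde} with the stated regularity. The equation conserves mass, so $\mu(t)\in\K$.
\end{proof}

From now on $\mu(t)$ denotes this solution.

\subsection{The gradient flow and the scheme}\label{app:main}

\begin{Lemma}[The one-sided inequality]\label{lem:key}
There is $\Lambda>0$ such that \eqref{eq:key} holds whenever $\mu=\mu(t)$ for some $t\geq0$, $\nu$ is a density with $\F(\nu)$ finite and $R_\nu$ bounded, and $\psi$ is the potential of $\nu-\mu$.
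\end{Lemma}

\begin{proof}
Write $\nu=g\omega$ and $\mu=h\omega$. We need a lower bound for $I=\int(R_\nu-R_\mu)(g-h)\,d\omega$. Put
\[
\delta=H(\nu)-H(\mu),\qquad D=\int\frac{(g^m-h^m)(g-h)}{\sigma-1}\,d\omega .
\]
The integrand of $D$ is nonnegative, since $m$ has the sign of $\sigma-1$. We have $H(\nu)(R_\nu-R_\mu)=\frac{g^m-h^m}{\sigma-1}-\delta R_\mu$, and $\int(R_\mu')^2\,d\omega\leq C$ by \eqref{eq:decay}. So \eqref{eq:duality} gives
\[
H(\nu)\,I=D-\delta\int R_\mu\,d(\nu-\mu)\geq D-C|\delta|\,\|\nu-\mu\|_* .
\]
The ratio of $|z^m-1|$ to $(1+z^m)|z-1|$ is bounded, because it has finite limits at $z=0$, $1$ and $\infty$. Taking $z=g/h$ gives $|g^m-h^m|\leq C(1+g^m)|g-h|$. By the Cauchy--Schwarz inequality,
\[
\delta^2\leq\int(1+g^m)\,d\omega\int\frac{(g^m-h^m)^2}{1+g^m}\,d\omega\leq C\bigl(1+H(\nu)\bigr)D .
\]
Combining the last two displays and completing the square in $\sqrt D$, we obtain
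\[
I\geq-C\Bigl(1+\frac1{H(\nu)}\Bigr)\|\nu-\mu\|_*^2 .
\]
This proves the lemma unless $H(\nu)$ is small, which can happen only if $m>0$. In that case $\int g^{1+m}d\omega\geq1$ and $R_\mu>0$, so $I\geq\frac{1/H(\nu)-b}{\sigma-1}-\|R_\mu\|_\infty$. Hence $I\geq0$ when $H(\nu)$ is below a fixed positive constant.
\end{proof}

\begin{Lemma}[One step of the scheme]\label{lem:step}
Let $\eta\in\K$ and $\tau>0$. Then $\F-\dW^2(\eta,\cdot)/(2\tau)$ has a unique maximizer $\nu$ on $\mathcal W_2(S)$. It belongs to $\K$ and, for all $\psi\in W^{2,\infty}(S)$,
\begin{equation}\label{eq:step}
\Bigl|\int\psi\,d(\nu-\eta)-\tau\int R_\nu\Lap\psi\,d\omega\Bigr|
\leq\tfrac12\|\psi''\|_\infty\,\dW^2(\eta,\nu).
\end{equation}
\end{Lemma}

\begin{proof}
The functional $\F$ is a continuous, strictly increasing function of $H/m$, which is upper semicontinuous by (T2) with $f(z)=-z^m/m$. So a maximizer $\nu=g\omega+\nu^s$ exists, and $\F(\nu)\geq\F(\eta)>-\infty$. Set $g=+\infty$ on an $\omega$-null Borel set carrying $\nu^s$. Let $\gamma$ be an optimal plan from $\eta$ to $\nu$.

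\smallskip\noindent\emph{Step 1: bounds and uniqueness.}
We claim that no firm moves to a sector that ends up more crowded than the one it left:
\begin{equation}\label{eq:crowd}
g(j)\leq g(i)\qquad\text{for $\gamma$-almost every }(i,j).
\end{equation}
Otherwise there are $0<r<s$ such that the restriction of $\gamma$ to $\{g(i)\leq r,\ g(j)\geq s\}$ has mass $\theta>0$. Let $\gamma_1\leq\eta\leq b\omega$ and $\gamma_2\leq\nu$ be its marginals. Keeping a fraction $\eps$ of these firms in place gives the competitor $\nu_\eps=\nu+\eps(\gamma_1-\gamma_2)$, at no greater transport cost. Where $g$ rises it stays at most $r+\eps b$, and where it falls it stays at least $(1-\eps)s$. The mass added is $\eps\theta$, and the mass removed from $g\omega$ is at most $\eps\theta$. Since $z^m/m$ has the positive decreasing derivative $z^{m-1}$,
\[
\frac{H(\nu_\eps)-H(\nu)}{m}\geq\eps\theta\bigl[(r+\eps b)^{m-1}-((1-\eps)s)^{m-1}\bigr]>0
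\]
for small $\eps>0$. This contradicts maximality and proves \eqref{eq:crowd}. It follows that
\[
\nu\{g>b\}\leq\eta\{g>b\}\leq b\,\omega\{g>b\},\qquad
\nu\{g<a\}\geq\eta\{g<a\}\geq a\,\omega\{g<a\}.
\]
The first chain forces $\nu^s=0$ and $g\leq b$, and the second forces $g\geq a$, almost everywhere. Thus every maximizer lies in $\K$. There is only one, because $\F$ is strictly concave on $\K$ and $\dW^2(\eta,\cdot)$ is convex, as one sees by averaging plans.

\smallskip\noindent\emph{Step 2: the first-order condition.}
Let $\psi\in C^2(S)$, and let $\zeta(i,j)\in(-n/2,n/2]$ be the signed arc from $i$ to $j$. Moving each destination $j$ to $j+\eps\psi'(j)$ shows that
\[
\eps\mapsto\F\bigl((\id+\eps\psi')_\#\nu\bigr)-\frac1{2\tau}\int\bigl(\zeta+\eps\psi'(j)\bigr)^2d\gamma
\]
is maximal at $\eps=0$. By Lemma~\ref{lem:variations}(ii), $\tau\int R_\nu\Lap\psi\,d\omega=\int\zeta\psi'(j)\,d\gamma$. Integrating Taylor's inequality $|\psi(j)-\psi(i)-\zeta\psi'(j)|\leq\frac12\|\psi''\|_\infty\zeta^2$ against $\gamma$ gives \eqref{eq:step}. Since $R_\nu$ is bounded, mollification extends it to $\psi\in W^{2,\infty}(S)$.
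\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main} and of uniqueness in Theorem~\ref{th:existence}]
\leavevmode

\noindent\emph{Part (i).}
For a positive $C^1$ density $\nu$, the identity $\nu\pi_\nu'=-\omega R_\nu'$ gives $\int R_\nu\Lap\psi\,d\omega=\int\pi_\nu'\psi'\,d\nu$. By Lemma~\ref{lem:variations}(ii), $\pi_\nu'$ is a gradient of $\F$ at $\nu$. So every strictly positive solution of \eqref{eq:pde} in $C([0,\infty);C^2(S))$ is a gradient flow. Both uniqueness claims will follow if every gradient flow $\nu$ starting from $\mu_0$ equals $\mu$.

Let $v$ be the velocity of such a flow. For almost every $t$,
\begin{equation}\label{eq:weak}
\int R_\nu\Lap\psi\,d\omega=\int v\psi'\,d\nu\qquad\text{for all }\psi\in C^2(S).
\end{equation}
This says that the distribution $(\omega R_\nu)'$ differs by a constant from $\omega'R_\nu-\nu v\in L^1(S)$. Hence $R_\nu$ is bounded, and \eqref{eq:weak} extends to $\psi\in W^{2,1}(S)$.

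Now let $\psi(t)$ be the potential of $\nu(t)-\mu(t)$, and put $e=\omega\psi'$ and $q=\nu v-\mu\pi_\mu'$. Since $e'=\mu-\nu$, the two continuity equations give $\partial_te=q+\lambda(t)$. The normalization $\int e/\omega\,di=0$ shows that $\lambda$ is integrable on bounded intervals. By \eqref{eq:circle}, $|e|\leq2$. Also $e(t,i)$ is continuous in $t$, because $\nu(t)$ is weakly continuous and has no atoms. Therefore $E=\|\nu-\mu\|_*^2=\int e^2/\omega\,di$ is absolutely continuous on bounded intervals. By \eqref{eq:weak}, for $\nu$ and for $\mu$, and Lemma~\ref{lem:key},
\[
\frac12\frac{dE}{dt}=\int\psi'q\,di=\int(R_\nu-R_\mu)\Lap\psi\,d\omega\leq\Lambda E
\]
almost everywhere. As $E(0)=0$, we conclude that $\nu=\mu$.

\smallskip\noindent\emph{Part (ii).}
Apply Lemma~\ref{lem:step} repeatedly, starting from $\mu_0\in\K$.

\smallskip\noindent\emph{Part (iii).}
Put $d_k=\dW(\nu_{k-1},\nu_k)$. Comparing $\nu_k$ with $\nu_{k-1}$ in \eqref{eq:jko} gives $d_k^2\leq2\tau(\F(\nu_k)-\F(\nu_{k-1}))$, so
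\begin{equation}\label{eq:cost}
\sum_{k\geq1}d_k^2\leq2\tau\log\frac{X^{EQ}}{X(\mu_0)} .
\end{equation}
For $k\tau\leq T$, let $\mu_k=\mu(k\tau)$, let $\psi_k$ be the potential of $\nu_k-\mu_k$, and let $E_k=\|\nu_k-\mu_k\|_*^2$. Both densities lie in $\K$, so $\|\Lap\psi_k\|_\infty\leq b$, and $\|\psi_k''\|_\infty\leq C$ by \eqref{eq:circle}. The map $t\mapsto R_{\mu(t)}$ is Lipschitz from $[0,T]$ to $C(S)$. Hence \eqref{eq:pde2} gives
\[
\Bigl|\int\psi_k\,d(\mu_k-\mu_{k-1})-\tau\int R_{\mu_k}\Lap\psi_k\,d\omega\Bigr|\leq C_T\tau^2 .
\]
Using this bound with \eqref{eq:duality}, \eqref{eq:step} and Lemma~\ref{lem:key}, we find
\begin{align*}
\tfrac12(E_k-E_{k-1})
&\leq\int\psi_k'(\psi_k'-\psi_{k-1}')\,d\omega\\
&=\int\psi_k\,d(\nu_k-\nu_{k-1})-\int\psi_k\,d(\mu_k-\mu_{k-1})\\
&\leq\tau\int(R_{\nu_k}-R_{\mu_k})\Lap\psi_k\,d\omega+Cd_k^2+C_T\tau^2\\
&\leq\Lambda\tau E_k+Cd_k^2+C_T\tau^2 .
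\end{align*}
For $\tau\leq\tau_0=1/(4\Lambda)$ we have $(1-2\Lambda\tau)^{-1}\leq e^{4\Lambda\tau}$. Iterating from $E_0=0$ and using \eqref{eq:cost} gives $E_k\leq C_T\tau$. For $t\leq T$ and $k=\lfloor t/\tau\rfloor$, \eqref{eq:circle} gives $\|\mu(t)-\mu_k\|_*\leq C\|\mu(t)-\mu_k\|_\infty\leq C_T\tau$. Thus $\|\nu_k-\mu(t)\|_*\leq C_T\sqrt\tau$.

It remains to pass to $\dW$, by a standard comparison \citep[see][]{peyre}. Let $\psi$ be the potential of $\nu_k-\mu(t)$. The segment $\eta_s=(1-s)\nu_k+s\mu(t)$ solves the continuity equation with flux $-\omega\psi'$, and $\eta_s\geq a\omega$. So (T1) gives $\dW^2(\nu_k,\mu(t))\leq\|\nu_k-\mu(t)\|_*^2/a\leq C_T\tau$.
\end{proof}

\subsection{Monotonicity, stability and efficiency}\label{app:longrun}

\begin{proof}[Proof of Corollary~\ref{cor:monotone}]
By \eqref{eq:F}, $\frac{d}{dt}\F(\mu)=\int\pi_\mu\,\partial_t\mu\,di$. Insert \eqref{eq:pde} and integrate by parts.
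\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:stability}]
By \eqref{eq:F}, profits at $\nu=g\omega$ are constant exactly when $g$ is constant, that is, when $\nu=\omega$. The equilibrium values follow from $H(\omega)=1$. Since $\int h(t)\,d\omega=1$, the function $u(t)=h(t)^m$ equals $1$ somewhere. Then \eqref{eq:decay} gives $\|u(t)-1\|_\infty\leq Ce^{-ct}$. Finally, $|\mu-\omega|\leq C|u-1|$ because $a\leq h\leq b$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:efficiency}]
Apply Lemma~\ref{lem:variations}(i) at $\nu=\omega\in\K$, where profits are constant.
\end{proof}

\end{document}
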